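# Equivariant Graph Networks with Exact Constraints: Helices Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned simulator of constrained mechanics should be local, equivariant, and exact on its constraints. Graph Mechanics Networks achieve this for isolated sticks and hinges, but on a molecule they preserve only a set of disjoint bonds. We determine when all bonds can be preserved. Our setting is any family of systems in $\mathbb R^3$, of unbounded size and possibly with rings, that meets a nondegeneracy condition satisfied by ordinary organic molecules. We prove a dichotomy. If the family contains arbitrarily long, arbitrarily accurate pieces of a bonded helix, then no continuous, local, equivariant and exact model predicts even uniform translation better than standing still, whatever its width or fixed depth. Otherwise, there is a parameter-free forward-kinematics layer of constant radius that preserves every bond and increases the error of any backbone by at most a constant factor. Exact local models then approximate constrained Newtonian dynamics uniformly in system size. Polyethylene falls on the first side, and proteins on the second. One extra input bit per atom removes the obstruction for molecules.

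## 1 Introduction

Many mechanical systems consist of particles held at fixed distances, and a simulator is expected to respect those distances. Consider a long polymer drifting through empty space. Its motion is trivial: each atom advances by its own velocity. Yet the rule $x_i\mapsto x_i+v_i$ stretches bonds once the velocities differ, while the rule $x_i\mapsto x_i$ preserves the bonds and never moves. Can a message-passing network both preserve the bonds and follow the drift?

Three requirements meet in this question. The model should be *local*, so that one network serves systems of every size. It should be *equivariant* to Euclidean motions and to renumbering of the particles. Finally, it should be *exact*, meaning that the constraints hold by construction.

The Graph Mechanics Network (GMN) of Huang et al. (2022) updates generalized coordinates and maps them back through hand-built forward kinematics (FK). For general constraint graphs, its kinematics decomposition keeps only sticks that do not intersect. Its learnable FK gives up exactness. This leaves open whether a better layer could preserve every constraint without losing expressive power.

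We answer this question for *peelable* families, in which particles with independent bonds can be removed in a bounded number of rounds.

**I.** We identify an obstruction. On a helix, meaning an infinite bonded chain that a symmetry advances by one particle, every exact local model is blind to drift along the axis. In particular, the answer to the opening question is no.

**II.** We prove that this is the only obstruction. Without helices, there is a continuous, equivariant, local and exact FK layer. Rings and all other symmetries are allowed. The resulting models are universal for regular constrained dynamics.

**III.** We explain why exact layers resemble forward kinematics. For an analytic layer, one end of each stick must depend on every input on which the other end depends.

As applications, we find the exact receptive radius needed on a uniform chain or ring, and we decide the question for standard molecular families.

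## 2 Related Work

Equivariant message passing (Satorras et al., 2021) has a developed expressivity theory. Villar et al. (2021) and Huang et al. (2022) represent equivariant functions through inner products. Joshi et al. (2023) study which geometric graphs a network separates, and Dym et al. (2026) give a complete architecture for point clouds. Such approximation results do not say whether a network can satisfy a nonlinear identity exactly. The depth bounds of Loukas (2020) concern targets that require distant information, whereas our hard target, uniform drift, has radius zero.

Universality under hard constraints is known for probabilistic transformers (Kratsios et al., 2022) and for layers enforcing affine or convex constraints (Min & Azizan, 2024). Nonlinear constraints are commonly handled by completion or iterated projection (Donti et al., 2021; Boesen et al., 2022; Goertzen et al., 2026). These methods do not guarantee exactness at a fixed receptive radius. In molecular dynamics, SHAKE (Ryckaert et al., 1977), LINCS (Hess et al., 1997) and ILVES (López-Villellas et al., 2025) solve coupled constraints to finite accuracy. Exact local deformations of a chosen chain segment go back to Gō & Scheraga (1970), but choosing the segment breaks permutation symmetry. To our knowledge, neither direction of our dichotomy was known.

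Several of our tools come from other areas. Ramsey arguments limit local algorithms and sliding-window rules (Naor & Stockmeyer, 1995; Alon & Feldheim, 2014). They typically exclude problems with no constant solution. Our problem has a continuum of symmetric solutions, and we show that a rule cannot move among them. Varying the outermost argument of a parametrization also underlies the ruled-manifold test in control theory (Rouchon, 1994). Our construction uses weighted frames in the spirit of Dym et al. (2024), together with a continuous version of the Gallai–Roy coloring argument (Roy, 1967; Gallai, 1968).

## 3 Local Networks with Exact Constraints

A *system* $\mathcal X=(G,x)$ is a connected interaction graph, possibly infinite, with particle positions $x_i\in\mathbb R^3$. Particles and edges carry labels from a fixed finite set. The labels mark some edges as *sticks*. Distinct particles are at least distance $1$ apart, and edges have length at most a fixed $\Lambda$. Consequently the graph ball $B_r(i)$ has $O(r^3)$ particles.

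We write $y_{ij}=y_i-y_j$ and $\|y\|_\infty=\sup_i\|y_i\|$. A configuration $y$ is *legal* if $\|y_{ij}\|=\|x_{ij}\|$ on every stick. A velocity field $v$ is *legal* if $\langle x_{ij},v_{ij}\rangle=0$ on every stick. A vector $w\in\mathbb R^3$ also denotes the uniform field $v_i=w$.

A *family* $\mathcal F$ is a set of finite systems closed under isometries. A system with a particle $o$ is a *limit* of $\mathcal F$ if, for every $n$, the labelled rooted ball $B_n(o)$ is isomorphic to a radius-$n$ ball in a member of $\mathcal F$, with positions matching within $1/n$. The set of limits is $\overline{\mathcal F}\supseteq\mathcal F$. By a diagonal argument, every sequence in $\overline{\mathcal F}$ rooted at the origin has a subsequence converging in this sense to a member of $\overline{\mathcal F}$.

**Locality.** A *local rule* of radius $r$ computes its output at $i$ from $B_r(i)$ and the data on that ball. It uses the same continuous function at all particles of all systems in $\overline{\mathcal F}$, and it commutes with isometries and renumberings. Compositions of local rules are local.

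A *local model* $\phi(\mathcal X,v)$ is a local rule that maps velocities to predicted positions. This includes every network with finitely many rounds of continuous equivariant message passing on $G$, regardless of width, activation or tensor order.

**Exactness.** A model is *exact* if its output is legal for all $\mathcal X\in\mathcal F$ and all legal $v$ with $\|v\|_\infty\le1$. Our impossibility result needs only this. The models we construct are legal for every velocity field.

### 3.1 The General Dichotomy

For a set $S$ of stick-neighbors of $i$, define
$$
\sigma(i,S;y)=\min_{\|\lambda\|=1}\Big\|\sum_{j\in S}\lambda_jy_{ij}\Big\|,\qquad \sigma(i,\emptyset;y)=\infty .
$$
For $0<\kappa\le1$, these sticks are *$\kappa$-independent* if $\sigma\ge\kappa$.

**Peeling.** One round of $\kappa$-peeling simultaneously deletes all particles whose remaining sticks are $\kappa$-independent. A configuration is *$(K,\kappa)$-peelable* if $K$ rounds delete everything. A family is *peelable* if one pair $(K,\kappa)$ works for all its members. On a molecule, the terminal atoms go first and free their neighbors (see §4.2).

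**Helices.** A *symmetry* is a label-preserving graph automorphism $\gamma$ together with an isometry $g$ such that $x_{\gamma i}=g(x_i)$ for all $i$. A *helix* is an infinite orbit $\{\gamma^ko:k\in\mathbb Z\}$ for which $\{o,\gamma o\}$ is a stick. Planar zigzags are included. A family is *helix-free* if none of its limits contains a helix.

**Dynamics.** Let the force $f(y)$ be a local rule that is bounded and Lipschitz in $\|\cdot\|_\infty$, uniformly over systems. Particles have unit mass and obey Newton's law, with constraint forces along the sticks. A *regular class* is a set of legal initial conditions $(\mathcal X,v)$, with $\mathcal X\in\mathcal F$, whose trajectories $x(t)$ on an interval $[0,T]$ have uniformly bounded speeds and stay $(K,\kappa)$-peelable for some common $K,\kappa$.

**Theorem 1.** *For a peelable family $\mathcal F$, the following are equivalent.*

*(a) $\mathcal F$ is helix-free.*

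*(b) For all $K,\kappa$, there are $\delta,C>0$ and a local rule $\mathrm{FK}(y,d)$ whose output is legal for every legal configuration $y$ and every displacement field $d$. Moreover, if $y$ is $(K,\kappa)$-peelable and $\|d\|_\infty\le\delta$, then*
$$
\|\mathrm{FK}(y,d)-y^*\|_\infty\le C\,\|y+d-y^*\|_\infty\quad\text{for every legal }y^*. \tag{1}
$$

*(c) For every regular class and every $\epsilon>0$, some exact local model satisfies $\|\phi(\mathcal X,v)-x(T)\|_\infty\le\epsilon$ throughout the class.*

*(d) Some exact local model satisfies*
$$
\sup_{\mathcal X\in\mathcal F,\ \|w\|\le1}\|\phi(\mathcal X,w)-(x+w)\|_\infty<1 .
$$

The proof is in Appendix C. The motionless model $\phi=x$ has error $1$ in (d). Thus exact local models are either universal, or unable to beat standing still in worst-case error on force-free drift.

In (b), the radius and the constants are independent of system size. The displacement $d$ may come from any backbone, and the output is legal for every value of its weights. Larger motions are obtained by stacking a number of FK layers that does not depend on $\epsilon$.

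### 3.2 Message Passing on Helices

The negative direction rests on the following statement.

**Theorem 2.** *Suppose $\mathcal X\in\overline{\mathcal F}$ contains a helix through $o$. There is a unit vector $w$ with the following property. If $\mathcal F$ is peelable and $\phi$ is an exact local model, then $\phi_o(\mathcal X,\tau w)$ is independent of $\tau\in[-1,1]$. Peelability is unnecessary if $\phi$ has legal output on $\mathcal F$ for all $\|v\|_\infty\le1$.*

The proof is in Appendix A. Along a helix, the two ends of a stick apply the same function to shifted windows. If that function is sensitive to its inputs, each end can be moved without moving the other. In three dimensions, a fixed distance forbids this. The canonical Ramsey theorem makes the argument work for functions that are merely continuous.

The obstruction is nonlinear, since the linearized constraints have a finite-range equivariant solver (Lemma 3). It is also specific to exactness, since inexact local models approximate every regular class (Lemma 7).

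### 3.3 Construction of Forward Kinematics

The positive direction is an implicit function theorem in which the solution depends on a bounded neighborhood.

**Theorem 3.** *Let $\mathcal F$ be peelable and helix-free, and fix $K,\kappa,L$. There are $\delta,C>0$ and a local rule with the following inputs:*

- *a configuration $y$ of a system in $\overline{\mathcal F}$, with stick lengths at most $L$;*
- *numbers $|\eta_{ij}|\le\delta$ on the sticks, vanishing unless $i$ or $j$ is deleted within $K$ rounds of $\kappa$-peeling of $y$.*

*The rule returns a configuration $z$ with*
$$
\|z_{ij}\|^2=\|y_{ij}\|^2+\eta_{ij}\ \text{ on all sticks},\qquad \|z-y\|_\infty\le C\|\eta\|_\infty . \tag{2}
$$

The proof is in Appendix B. The difficulty is that neighbors cannot simply take turns, because a symmetry may exchange them. We assign the required length changes to local frames and then proceed as follows.

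**Symmetric guess.** Each frame solves at most three quadratic equations, assuming that its active neighbors will choose the same solution. Where this assumption is correct, no error remains.

**Scheduling.** Wherever an error remains, neighboring solutions differ. In the absence of helices, these differences split the remaining work continuously into a bounded number of batches.

**Recursion.** The maximum number of active neighbors is smaller in every batch. The procedure therefore ends, with zero error, after boundedly many steps.

The scheduling uses nonanalytic operations. The next theorem shows why.

**Theorem 4.** *Fix a finite system. Let $\phi(v)$ be real-analytic and legal for all $v$ in an open $\|\cdot\|_\infty$-ball about $0$. Let $D(i)$ be the set of particles $l$ for which $\phi_i$ depends on $v_l$. Then every stick $ij$ satisfies $D(i)\subseteq D(j)$ or $D(j)\subseteq D(i)$. Consequently, there is a peelable helix-free family for which no layer in Theorem 1(b) is analytic in $d$ on $\|d\|_\infty<\delta$.*

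An analytic layer must therefore give both ends of a stick the same dependencies, as GMN does within a structural object, or order them as parent and child. The proof is in Appendix D.

## 4 Applications

### 4.1 Constrained N-Body: Chains and Rings

The obstruction is already present in small systems.

**Corollary 1.** *Consider a regular polygon or a planar equilateral zigzag with $N\ge3$ identical particles, whose interaction graph consists of identically labelled sticks. The least radius of an exact local model satisfying the inequality in Theorem 1(d) is $\lfloor N/2\rfloor$.*

For example, two rounds of nearest-neighbor message passing do not suffice on a six-membered ring. On any such ring, each particle must see all the others.

### 4.2 Molecules

Call a family *molecular* if there are constants $K,\kappa$ with two properties:

- At each particle, omitting any one stick leaves a $\kappa$-independent set.
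- Each particle is fewer than $K$ sticks away from a particle having at most one stick.

The first property holds near linear, trigonal and tetrahedral coordination. The second asks for a nearby terminal atom, such as a hydrogen. Fused rings and cross-links are permitted.

**Corollary 2.** *Every molecular family is peelable, so Theorem 1 applies. Moreover:*

*(i) If bonded paths of identically labelled atoms have bounded length, then (a)–(d) hold.*

*(ii) If the family contains arbitrarily long ideal all-trans alkanes, labelled by element and with a fixed-hop interaction graph, then (a)–(d) fail.*

*(iii) One can always append one bit to each atom's label so that (a)–(d) hold.*

Part (i) covers proteins, nucleic acids and poly(ethylene oxide) with their usual bond geometry. A protein $\alpha$-helix is harmless, because its screw symmetry advances a whole residue. Part (ii) is polyethylene. The bits in (iii) are computed once from the bond graph and supplied as input. Both corollaries are proved in Appendix D.

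## 5 Conclusion

For peelable systems in three dimensions, locality, continuity, equivariance, exactness and universality are compatible precisely when helices are absent. Thus the restriction to disjoint sticks can be removed for a broad range of molecules, while on uniform polymers no local architecture can remove it without extra information.

The construction is an existence result in real arithmetic, and its constants are not optimized. The equivalence does not cover nonpeelable families, such as bulk diamond or long backbones with every bond angle fixed. For those, we prove only the obstruction in the last sentence of Theorem 2.

## A The Proof of Theorem 2

We begin with a continuous description of peeling, used throughout the appendices. Let $\mathcal N(i)$ be the set of stick-neighbors of $i$. Put $\kappa_0(i)=0$ and
$$
\kappa_t(i,S)=\min\Big\{1,\ \sigma(i,S;y),\ \min_{j\in\mathcal N(i)\setminus S}\kappa_{t-1}(j)\Big\},\qquad
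\kappa_t(i)=\max_{S\subseteq\mathcal N(i)}\kappa_t(i,S). \tag{3}
$$
Since $\sigma$ cannot increase as $S$ grows, induction shows that $i$ is deleted within $t$ rounds exactly when $\kappa_t(i)\ge\kappa$.

We have $\sigma=0$ for $|S|>3$, so $\kappa_t$ is a local rule that is $4$-Lipschitz in $\|y\|_\infty$. In particular, $(K,\kappa)$-peelability passes to limits.

Three lemmas are needed. The first is classical (Erdős, 1960).

**Lemma 1.** *There are no two three-point sets in $\mathbb R^3$ whose nine cross-distances all equal some $\ell>0$.*

*Proof.* The first three points lie on a sphere, so they are not collinear. The points equidistant from them form a line. A line meets a sphere in at most two points. ∎

**Lemma 2.** *Let $J$ be an open interval, $F:J^n\to\mathbb R^3$ a continuous map, and $g$ an isometry. Suppose that*
$$
\|F(t_1,\dots,t_n)-g(F(t_2,\dots,t_{n+1}))\|=\ell>0\quad\text{on }J^{n+1}.
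$$
*Then $F(\tau,\dots,\tau)$ is independent of $\tau\in J$.*

*Proof.* We use the canonical Ramsey theorem (Erdős & Rado, 1950). For any function $\Phi$ on increasing $n$-tuples of natural numbers, it gives an infinite set $M\subseteq\mathbb N$ and a set $I\subseteq\{1,\dots,n\}$ with this property: two increasing tuples from $M$ have the same value exactly when they agree in all coordinates in $I$.

Fix $\tau\in J$ and rationals $q_k\in J$ increasing to $\tau$. Apply the theorem to $\Phi(k_1,\dots,k_n)=F(q_{k_1},\dots,q_{k_n})$.

Suppose $I\ne\emptyset$, and put $a=\min I$ and $b=\max I$. Choose three-element sets $M_1<\dots<M_{n+1}$ in $M$, and take $k_i\in M_i$. Vary only $k_a$ and $k_{b+1}$.

The point $\Phi(k_1,\dots,k_n)$ takes three distinct values as $k_a$ varies, and it ignores $k_{b+1}$. The point $g(\Phi(k_2,\dots,k_{n+1}))$ takes three distinct values as $k_{b+1}$ varies, and it ignores $k_a$. This contradicts Lemma 1.

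Hence $\Phi$ is constant on tuples from $M$. By continuity, that constant is $F(\tau,\dots,\tau)$. Every diagonal value therefore lies in the countable set $F((J\cap\mathbb Q)^n)$. The diagonal values also form a connected set, so there is only one. ∎

Define the rigidity operator by $(R(y)u)_{ij}=\langle y_{ij},u_{ij}\rangle$ on sticks.

**Lemma 3.** *If $y$ is legal and $(K,\kappa)$-peelable, then $R(y)$ has a linear right inverse $Q$ that commutes with the symmetries of $(G,y)$. The distance over which $Q$ acts and its $\ell^\infty$ operator norm are bounded in terms of $K,\kappa,\Lambda$.*

*Proof.* Given $\eta$, we define $u=Q\eta$ in reverse order of deletion. For a particle $i$, take the solution of least norm to
$$
\langle y_{ij},u_i\rangle=
\begin{cases}
\eta_{ij}/2,& j\in\mathcal N(i)\text{ deleted in the same round},\\
\eta_{ij}+\langle y_{ij},u_j\rangle,& j\in\mathcal N(i)\text{ deleted later}.
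\end{cases}
$$
These sticks are $\kappa$-independent. So the solution exists, and its norm is at most $1/\kappa$ times that of the right-hand side. The equations give $Ru=\eta$. There are $K$ stages, and no arbitrary choice is made. ∎

**Proof of Theorem 2.** Write the isometry of the helix as $g(p)=Op+b$. Its orbit is infinite and separated, hence unbounded. Thus $g$ has no fixed point, and
$$
b\notin\operatorname{im}(I-O)=\ker(I-O)^\perp.
$$
Choose a unit vector $w$ with $Ow=w$ and $h=\langle b,w\rangle>0$. The integer $k(j)=\lfloor\langle x_j,w\rangle/h\rfloor$ satisfies $k(\gamma j)=k(j)+1$.

Let $P=I-QR(x)$, with $Q$ from Lemma 3. It maps every velocity field to a legal one, and it fixes legal fields.

Fix $\tau_0\in(-1,1)$ and an open interval $J\ni\tau_0$ whose length satisfies $|\tau_0|+\|P\|\,|J|<1$. For $t\in J^{\mathbb Z}$, define
$$
\xi_j=(t_{k(j)}-\tau_0)w,\qquad v(t)=\tau_0w+P\xi .
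$$

We claim that $\phi(\mathcal X,v(t))$ preserves the stick $\{o,\gamma o\}$. Let $r$ be the radius of $\phi$. Since $P$ has finite range, we may truncate $\xi$ outside a large ball without changing $v(t)$ on $B_{r+1}(o)$. Then $\xi'=P\xi$ is legal and finitely supported.

Copy $\xi'$ to systems $\mathcal X_n\in\mathcal F$ converging to $\mathcal X$, and denote their operators by $R_n$ and $P_n$. We have $\|R_n\xi'\|_\infty\to0$, so Lemma 3 gives $\|P_n\xi'-\xi'\|_\infty\to0$. The fields $\tau_0w+P_n\xi'$ are legal and eventually have norm below $1$. Exactness on $\mathcal X_n$ and continuity prove the claim.

By locality, there are an integer $p$ and a continuous function $F$ with
$$
\phi_o(\mathcal X,v(t))=F(t_{-p},\dots,t_p).
$$
If $t'_k=t_{k+1}$, then $v_{\gamma j}(t)=Ov_j(t')$. Equivariance therefore gives
$$
\phi_{\gamma o}(\mathcal X,v(t))=g(F(t_{-p+1},\dots,t_{p+1})).
$$
The constant sequence $t_k=\tau$ has $v(t)=\tau w$. By Lemma 2, $\phi_o(\mathcal X,\tau w)$ is constant on $J$. It is thus locally constant on $(-1,1)$, and so constant on $[-1,1]$.

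For the last assertion of the theorem, use $P=P_n=I$. The velocities then need not be legal. ∎

## B The Proof of Theorem 3

Throughout this section, $\mathcal F$ is peelable and helix-free. We write $a_+=\max(a,0)$.

A *frame at $i$* is a triple $\alpha=(i,S,\pi)$. Here $S\subseteq\mathcal N(i)$ has one, two or three elements, and $\pi$ is a linear order on $B_2(i)$. Each particle has boundedly many frames. Two distinct frames are *adjacent* if their particles coincide or share a stick. All frames are used, so the orders do not break equivariance.

The absence of helices enters only through the next lemma.

**Lemma 4.** *There are an integer $m$ and finitely many invariant local functions $\zeta_a(\alpha,\beta)\ge0$ on ordered pairs of adjacent frames, depending only on $\mathcal X\in\overline{\mathcal F}$, such that:*

*(i) $\sum_a\zeta_a(\alpha,\beta)>0$ for every adjacent pair.*

*(ii) For no $a$ are there distinct frames $\alpha_0,\dots,\alpha_m$ with $\zeta_a(\alpha_t,\alpha_{t+1})>0$ for all $t<m$.*

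*Proof.* For $n\ge3$, associate with $(\alpha,\beta)$ the radius-$n$ ball about the particle of $\alpha$, marked by both frames. The distance between two marked balls is the least maximum discrepancy of positions, over marked isomorphisms and isometries. We cap it at $1$, and set it to $1$ if there is no isomorphism.

This pseudometric space is totally bounded. Cover it by finitely many open balls of radius $1/n$, with centers $p_a$, and put
$$
\zeta_a=(1/n-\operatorname{dist}(\cdot,p_a))_+.
$$
This gives (i). We show that (ii) holds with $m=n$ for some $n$.

Otherwise, for each $n$ there is a walk through $n+1$ distinct frames whose consecutive pairs have marked balls within $2/n$ of one another. Put its first particle at the origin. Pass to a diagonal subsequence along which the systems, the frames, and the isomorphisms and isometries between successive marked balls all converge.

We obtain a system in $\overline{\mathcal F}$, an infinite walk through distinct frames $\alpha_t$ at particles $i_t$, and symmetries $(\gamma_t,g_t)$ with
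$$
\gamma_t\alpha_t=\alpha_{t+1},\qquad \gamma_t\alpha_{t+1}=\alpha_{t+2}. \tag{4}
$$

The set $\{i_t\}$ is infinite, is connected by sticks, and lies in one orbit of the symmetry group. So some $i_t$ has two stick-neighbors in its own orbit. Particles in one orbit are peeled in the same round, and hence these two sticks are independent. Thus $B_1(i_t)$ is noncollinear for this $t$, and by symmetry for every $t$.

Let $A_t$ be the affine hull of $B_2(i_t)$. All $A_t$ have the same dimension, either two or three. Both $A_t$ and $A_{t+1}$ contain $B_1(i_t)$. Hence all of them equal one affine space $A$.

By (4), $\gamma_t$ and $\gamma_{t+1}$ agree on the frame $\alpha_{t+1}$. This frame orders $B_2(i_{t+1})$, so they agree on that whole ball. Therefore $g_t=g_{t+1}$ on $A$.

It follows that $g_0(x_{i_t})=x_{i_{t+1}}$, and so $\gamma_0i_t=i_{t+1}$, for all $t$. This orbit is infinite, so $i_0\ne i_1$ and the two share a stick. We have found a helix, a contradiction. ∎

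The Gallai–Roy argument colors a digraph by the lengths of its paths. We need a version that remains continuous when arcs disappear.

**Lemma 5.** *Let $W(\alpha,\beta)\ge0$ be weights on ordered pairs of adjacent frames. Suppose no walk of $m$ steps has all its weights positive. There are at most $4m^2$ functions $\nu_b(\alpha)\ge0$, local and continuous in $W$, such that:*

*(i) If $W(\alpha,\beta)>0$ for some $\beta$, then $\sum_b\nu_b(\alpha)>0$.*

*(ii) If $\nu_b(\alpha)>0$, then some $\beta$ has $W(\alpha,\beta)>0$ and $\nu_b(\beta)=0$.*

*Proof.* Put $\mu(\alpha)=\max_\beta W(\alpha,\beta)$. Let $q_t^+(\alpha)$ be the maximum, over $t$-step walks starting at $\alpha$, of the smallest weight on the walk. Define $q_t^-(\alpha)$ in the same way for walks ending at $\alpha$. Set $q_0^\pm=\infty$. By assumption, $q_t^\pm=0$ for $t\ge m$.

Where $\mu(\alpha)>0$, define
$$
H^\pm(\alpha)=\sum_{t\ge0}\min\{1,\ q_t^\pm(\alpha)/\mu(\alpha)\}\in[1,m].
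$$
Suppose that $W(\alpha,\beta)=\mu(\alpha)>0$ and $\mu(\beta)>0$. Extending walks by this arc gives
$$
q_{t+1}^+(\alpha)\ge\min\{\mu(\alpha),q_t^+(\beta)\},\qquad
q_{t+1}^-(\beta)\ge\min\{\mu(\alpha),q_t^-(\alpha)\}.
$$
If $\mu(\beta)\ge\mu(\alpha)$, the first inequality yields $H^+(\alpha)\ge1+H^+(\beta)$. If $\mu(\beta)\le\mu(\alpha)$, the second yields $H^-(\beta)\ge1+H^-(\alpha)$.

Take the tent functions $\psi_p(s)=(1-|2s-p|)_+$ for $p=2,\dots,2m$. They sum to $1$ on $[1,m]$. Two points at which the same tent is positive differ by less than $1$. Define
$$
\nu_{p,p'}=\mu\,\psi_p(H^+)\,\psi_{p'}(H^-),
$$
with value $0$ where $\mu=0$. These functions lie between $0$ and $\mu$, so they are continuous there too.

Their sum is $\mu$, which proves (i). For (ii), choose $\beta$ attaining $\mu(\alpha)$. Either $\mu(\beta)=0$, or one of $H^\pm$ differs by at least $1$ between $\alpha$ and $\beta$. ∎

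A *load* $\rho$ assigns to each frame $\alpha=(i,S,\pi)$ numbers $\rho_{\alpha,j}$ for $j\in S$. We list them in the order $\pi$ and pad with zeros to obtain $\rho_\alpha\in\mathbb R^3$. The frame is *active* if $\rho_\alpha\ne0$.

The frame *contains* the sticks $ij$ with $j\in S$. A stick is *controlled* if every active frame at either end contains it. We write $\rho[ij]$ for the sum of the entries assigned to the stick $ij$ by frames at both ends.

**Lemma 6.** *Fix $\kappa$ and $L$. There are $\delta,C>0$ and a local rule with the following property. Suppose that $y$ has stick lengths at most $L$, that $\|\rho\|_\infty\le\delta$, and that the sticks of each active frame are $\kappa$-independent in $y$. Then the rule returns $z$ with $\|z-y\|_\infty\le C\|\rho\|_\infty$ and*
$$
\|z_{ij}\|^2=\|y_{ij}\|^2+\rho[ij]\quad\text{on every controlled stick}.
$$

*Proof.* We prove the statement for loads in which each active frame has at most $k$ active adjacent frames. The proof is by induction on $k$, for all $\kappa,L$ at once. This suffices because frames have boundedly many neighbors.

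*Step 1: the symmetric guess.* Let $Z_\alpha\in\mathbb R^{3\times3}$ have columns $y_{ij}$ for $j\in S$, ordered by $\pi$ and padded with zeros. For an active $\alpha=(i,S,\pi)$, put
$$
d_l^\alpha(u)=\sum_{\beta\text{ at }l}\min\Big\{1,\frac{\|\rho_\beta\|}{\|\rho_\alpha\|}\Big\}Z_\beta u .
$$
Consider the following equations for $u\in\mathbb R^{|S|}\times\{0\}\subseteq\mathbb R^3$:
$$
\big\langle 2y_{ij}+d_i^\alpha(u)-d_j^\alpha(u),\ Z_\alpha u\big\rangle=\rho_{\alpha,j},\qquad j\in S. \tag{5}
$$
They have the form $Mu+q(u)=\rho_\alpha$. Here $M=2Z_\alpha^\top Z_\alpha\succeq2\kappa^2I$ on $\mathbb R^{|S|}$, and $q$ is homogeneous quadratic with uniformly bounded coefficients.

For small $\delta$, the map $u\mapsto M^{-1}(\rho_\alpha-q(u))$ is a contraction of the ball of radius $\delta/\kappa^2$. It also preserves the ball of radius $\|\rho_\alpha\|/\kappa^2$. Its fixed point $u_\alpha$ thus satisfies
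$$
\|u_\alpha\|\le\|\rho_\alpha\|/\kappa^2 .
$$
Set $u_\alpha=0$ for inactive frames. The fixed point is continuous where $\rho_\alpha\neq0$, and this bound gives continuity where $\rho_\alpha=0$. Hence $u_\alpha$ is an invariant local rule.

Now define the actual displacement and the remaining load by
$$
d_i=\sum_{\alpha\text{ at }i}Z_\alpha u_\alpha,\qquad y'=y+d,\qquad
\rho'_{\alpha,j}=\rho_{\alpha,j}-\langle2y_{ij}+d_{ij},Z_\alpha u_\alpha\rangle .
$$
Both $d$ and $\rho'$ are $O(\|\rho\|_\infty)$, and $\rho'$ vanishes on inactive frames. Since
$$
\|y'_{ij}\|^2-\|y_{ij}\|^2=\langle2y_{ij}+d_{ij},d_i\rangle+\langle2y_{ji}+d_{ji},d_j\rangle,
$$
every controlled stick satisfies
$$
\|y'_{ij}\|^2-\|y_{ij}\|^2=\rho[ij]-\rho'[ij]. \tag{6}
$$

Put $c_\alpha=(u_\alpha,\|\rho_\alpha\|)\in\mathbb R^4$. Suppose that $\alpha$ is active and that every active adjacent $\beta$ has $c_\beta=c_\alpha$. Then $d_l^\alpha(u_\alpha)=d_l$ for $l\in\{i\}\cup S$, so (5) gives $\rho'_\alpha=0$. Therefore
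$$
\rho'_\alpha\ne0\ \Longrightarrow\ \alpha\text{ is active and has an active neighbor }\beta\text{ with }c_\beta\ne c_\alpha. \tag{7}
$$
For $k=0$, this means $\rho'=0$, and $z=y'$ completes the proof.

*Step 2: scheduling.* Let $k\ge1$. For each index $a$ from Lemma 4 and each $s\in\{\pm e_1,\dots,\pm e_4\}$, define
$$
W_{a,s}(\alpha,\beta)=\zeta_a(\alpha,\beta)\,\|\rho_\alpha\|\,\|\rho_\beta\|\,\langle s,c_\beta-c_\alpha\rangle_+ .
$$
Along a walk with positive weights, $\langle s,c\rangle$ strictly increases, so the frames are distinct. By Lemma 4(ii), such a walk has fewer than $m$ steps.

Apply Lemma 5 to each $W_{a,s}$, and list all the resulting functions as $\nu_1,\dots,\nu_B$. The number $B$ depends only on $\mathcal F$. By (7), Lemma 4(i) and Lemma 5(i), their sum is positive wherever $\rho'_\alpha\ne0$. Define
$$
\rho_\alpha^{\,b}=\rho'_\alpha\,\frac{\nu_b(\alpha)}{\sum_{b'}\nu_{b'}(\alpha)},
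$$
with value $0$ if the denominator vanishes. At such inputs $\rho'_\alpha=0$, so the bound $\|\rho_\alpha^{\,b}\|\le\|\rho'_\alpha\|$ gives continuity. Thus the loads $\rho^b$ are local rules, and they sum to $\rho'$.

A frame active for $\rho^b$ is active for $\rho$. By Lemma 5(ii), it also has a neighbor that is active for $\rho$ but not for $\rho^b$. It therefore has at most $k-1$ neighbors active for $\rho^b$.

*Step 3: recursion.* Starting from $y'$, apply the rule for $(k-1,\kappa/2,2L)$ successively to $\rho^1,\dots,\rho^B$. Each application moves particles by $O(\|\rho\|_\infty)$. Since $B$ is fixed, a small enough $\delta$ keeps all loads and intermediate configurations within the hypotheses of that rule.

A stick controlled for $\rho$ is controlled for every $\rho^b$. Its squared length therefore gains $\sum_b\rho^b[ij]=\rho'[ij]$. Together with (6), this proves the lemma. ∎

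**Proof of Theorem 3.** We use induction on $K$, for all $\kappa,L$ at once. If $K=0$, then $\eta=0$ and we take $z=y$.

Let $K\ge1$. Using (3), assign weights to frames $\alpha=(i,S,\pi)$ and sticks $e=ij$:
$$
\theta_\alpha=(\kappa_K(i,S)-\kappa/2)_+,\qquad
\theta_e=(\max\{\kappa_{K-1}(i),\kappa_{K-1}(j)\}-\kappa/2)_+ .
$$
Let $\Theta_e=\theta_e+\sum_{\alpha\text{ containing }e}\theta_\alpha$.

If $\eta_e\ne0$, then some end of $e$, say $i$, has $\kappa_K(i,S)\ge\kappa$ for some $S$. If $j\in S$, a frame containing $e$ has weight at least $\kappa/2$. If $j\notin S$, then $\theta_e\ge\kappa/2$. In both cases $\Theta_e\ge\kappa/2$.

Define the load
$$
\rho_{\alpha,j}=\eta_{ij}\,\frac{\theta_\alpha}{\max\{\Theta_{ij},\kappa/2\}} .
$$
Its active frames are $\kappa/2$-independent. Lemma 6 gives a configuration $y'$ with $\|y'-y\|_\infty=O(\|\eta\|_\infty)$. The remaining changes
$$
\eta'_{ij}=\eta_{ij}-\big(\|y'_{ij}\|^2-\|y_{ij}\|^2\big)
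$$
are also $O(\|\eta\|_\infty)$.

Suppose that $\theta_e=0$ for $e=ij$. An active frame at $i$ that omits $j$ would force $\kappa_{K-1}(j)>\kappa/2$, and likewise at the other end. So $e$ is controlled. Also $\rho[e]=\eta_e$, and hence $\eta'_e=0$.

Thus $\eta'$ is supported on sticks having an end with $\kappa_{K-1}>\kappa/2$ in $y$. For small $\delta$, that end has $\kappa_{K-1}\ge\kappa/4$ in $y'$. Applying the rule for $(K-1,\kappa/4,2L)$ to $(y',\eta')$ gives (2). ∎

## C The Proof of Theorem 1

We first show that constrained motion is approximately local, although constraint forces act at every distance. The decay estimate is the standard one for inverses of banded matrices (cf. Demko et al., 1984).

**Lemma 7.** *For every regular class, every $t\in[0,T]$ and every $\epsilon>0$, some local model, not necessarily exact, approximates $x(t)$ within $\epsilon$ throughout the class.*

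*Proof.* Put $R=R(y)$, $A=RR^\top$ and $q(v)_{ij}=\|v_{ij}\|^2$. Differentiating the constraints twice gives the equation of motion
$$
\ddot y=f(y)-R^\top A^{-1}\big(Rf(y)+q(\dot y)\big). \tag{8}
$$
Consider (8) on all systems in $\overline{\mathcal F}$, for legal $(K,\kappa)$-peelable configurations and velocities obeying the speed bound of the class.

The right inverse in Lemma 3 has bounded range and bounded entries, so it is uniformly bounded on $\ell^2$. Hence $c_1I\preceq A\preceq c_2I$ for uniform positive constants, and
$$
A^{-1}=c_2^{-1}\sum_{n\ge0}(I-A/c_2)^n .
$$
The $n$th power has entries at most $(1-c_1/c_2)^n$ in absolute value, and $O((n+1)^3)$ nonzero entries per row. So the series converges uniformly in the $\ell^\infty$ operator norm.

The right side of (8) is therefore bounded and is a uniform limit of local rules. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ shows that it is also Lipschitz in $\|\cdot\|_\infty$ on these states. By Grönwall's inequality, solutions staying among these states are determined by their initial data, even on infinite systems.

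We may assume that the class is closed under isometries. Take a locally convergent sequence of its initial conditions, rooted at the origin. By Arzelà–Ascoli and a diagonal argument, every subsequence has a further subsequence whose trajectories converge particlewise in $C^1$. The limit stays among the above states and solves (8). By uniqueness, the root's position at time $t$ converges along the whole sequence.

Compactness now gives $r$ and $\epsilon'>0$ with this property: if two rooted initial conditions have $r$-balls agreeing within $\epsilon'$, including velocities, then their roots at time $t$ are within $\epsilon$. Indeed, otherwise we could interleave two sequences with a common limit and contradict the previous paragraph.

Cover these $r$-balls by finitely many neighborhoods of diameter below $\epsilon'$. Interpolate one sample position from each by a partition of unity. This gives a continuous function of the rooted ball with error at most $\epsilon$. Averaging over $O(3)$ and restoring the root's position makes it equivariant without increasing the error. ∎

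**Proof of Theorem 1.**

*(a) ⇒ (b).* Given a legal $y$ and an arbitrary $d$, define
$$
\lambda_i=\min\{1,(2\kappa_K(i)/\kappa-1)_+\},\qquad
\tilde y_i=y_i+\frac{\lambda_i\,d_i}{\max\{1,\|d_i\|/\delta\}},
$$
where $\kappa_K$ is evaluated at $y$. Put $\eta_{ij}=\|x_{ij}\|^2-\|\tilde y_{ij}\|^2$.

Then $\|\eta\|_\infty=O(\delta)$. If $\eta_{ij}\ne0$, some end has $\kappa_K>\kappa/2$ in $y$. For small $\delta$, that end has $\kappa_K\ge\kappa/4$ in $\tilde y$.

Let $\mathrm{FK}(y,d)$ be the output of Theorem 3 on $(\tilde y,\eta)$, with parameters $(K,\kappa/4,2\Lambda)$. It is always legal.

If $y$ is $(K,\kappa)$-peelable and $\|d\|_\infty\le\delta$, then $\tilde y=y+d$. For any legal $y^*$, we have $\eta_{ij}=\|y^*_{ij}\|^2-\|\tilde y_{ij}\|^2$. Stick lengths are bounded in both configurations, so $\|\eta\|_\infty=O(\|\tilde y-y^*\|_\infty)$. Now (2) and the triangle inequality give (1).

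*(b) ⇒ (c).* Let the class have peeling constants $K,\kappa$ and speed bound $V$. Take the layer for $(K,\kappa/2)$, and choose $n$ with $VT/n\le\delta/2$.

By Lemma 7, choose local models $\hat\phi^s$ within $\epsilon'$ of $x(sT/n)$, for $s=1,\dots,n$. Define
$$
y^0=x,\qquad y^s=\mathrm{FK}\big(y^{s-1},\ \hat\phi^s(\mathcal X,v)-y^{s-1}\big).
$$
The model $y^n$ is local, and its output is legal for every $v$.

On the class, we claim that $\|y^s-x(sT/n)\|_\infty\le C\epsilon'$ when $\epsilon'$ is small. If this holds for $s-1$, then $y^{s-1}$ is $(K,\kappa/2)$-peelable. The proposed displacement has norm at most $\epsilon'+\delta/2+C\epsilon'\le\delta$. Inequality (1), with $y^*=x(sT/n)$, then proves the claim for $s$. Finally, take $C\epsilon'\le\epsilon$.

*(c) ⇒ (d).* Uniform translations, with $f=0$, $T=1$ and $\|w\|\le1$, form a regular class. Apply (c) with $\epsilon=1/2$.

*(d) ⇒ (a).* By continuity, the supremum in (d) also bounds the error on limits. Suppose a limit contains a helix. By Theorem 2, the predictions at $o$ for velocities $w$ and $-w$ coincide. The targets $x_o+w$ and $x_o-w$ are distance $2$ apart, so one error is at least $1$. This contradicts (d). ∎

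## D The Proofs of Theorem 4 and the Corollaries

**Proof of Theorem 4.** Suppose that $l\in D(i)\setminus D(j)$ and $l'\in D(j)\setminus D(i)$. By analyticity, there is an input at which both $\partial\phi_i/\partial v_l$ and $\partial\phi_j/\partial v_{l'}$ are nonzero. Varying $v_l$ gives three values of $\phi_i$ without changing $\phi_j$. Independently, varying $v_{l'}$ gives three values of $\phi_j$ without changing $\phi_i$. This contradicts Lemma 1.

For the consequence, take all finite paths with identical labels whose stick vectors alternate between two fixed perpendicular vectors of lengths $1$ and $2$, together with their isometric copies. They peel in one round. In any limit, a symmetry sending a particle to a neighbor must exchange the two, because each particle has at most one stick of each length. So the family is helix-free.

Suppose $d\mapsto\mathrm{FK}(x,d)$ is analytic on $\|d\|_\infty<\delta$ and has radius $r$. Inversions in stick midpoints show that all particles at least $r$ steps from the ends have congruent $r$-balls. Their sets $D(i)$ therefore have equal size. Since they are nested along sticks, they are equal.

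On a long path, two of these balls are disjoint, so the common set is empty. But (1) implies $\mathrm{FK}(x,w)=x+w$ for small uniform $w$, a contradiction. ∎

**Proof of Corollary 1.** If $r<\lfloor N/2\rfloor$, there are $2r+2$ distinct consecutive particles. Let $w$ be a unit normal to the plane. Every field $v_j=t_jw$ is legal.

A rotation of the polygon, or a glide of the zigzag, fixes $w$ and maps the $r$-ball of one middle particle onto that of the other. Lemma 2 applies with $J=(-1,1)$ and $n=2r+1$. One particle therefore has the same prediction for $w$ and $-w$, and the error is at least $1$.

Now let $r=\lfloor N/2\rfloor$. On the polygon, every particle sees all velocities and can add their mean to its position. On the zigzag, with $N$ fixed, every particle can locate the one or two central particles and add their mean velocity. Both models translate the system rigidly, so they are exact. Both have zero error on uniform motion. ∎

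**Proof of Corollary 2.** Particles with at most one stick are deleted in the first round. Every other particle is deleted at most one round after a stick-neighbor. Hence $K$ rounds suffice.

For (i), all particles of a helix have the same label, and every finite path in a limit occurs in a member of the family. So the family is helix-free.

For (ii), the infinite all-trans chain is a limit. Its twofold screw symmetry carries each carbon to the next, giving a helix.

For (iii), each particle has at most four sticks. Haxell et al. (2003) prove that the vertices of every graph of maximum degree at most five can be split into two classes whose induced components have size bounded by an absolute constant. Apply this to the stick graph, append the class to each label, and use (i). ∎
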